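# The Price of Non-Gaussian Residuals in Label-Free Debiasing: Minimax Rates for "One Map, Many Trials"

Claude

*Autonomous unpublished manuscript*

## Abstract

Wealth maps predicted from satellite imagery are shrunk toward the mean, so treatment effects computed from them are too small. When residuals are Gaussian, Tweedie's correction removes this bias without new labels, and a trial with $N$ units has error of order $N^{-1/2}$. We ask how accurate a trial can be when the residuals have another law, even one that is known exactly.

For Laplace, logistic, gamma, or Student residuals, no estimator attains any polynomial rate. The same holds for every non-Gaussian law with sub-Gaussian tails, outside a discrete set of noise levels. For bounded predictions and a broad class of residuals with a Gaussian component, we determine the minimax rate with the exact constant in its exponent. An arbitrarily small contamination of the Gaussian moves it to $\exp\{-(c+o(1))\sqrt{\log N/\log\log N}\}$, where $c$ is set by a complex zero of the residual characteristic function. A polynomial extension of linear calibration, fitted upstream, attains these rates.

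## Introduction

Machine learning models trained on Earth observation data supply wealth estimates for places that no survey has reached. An upstream team publishes a map, and downstream teams use it as the outcome in their trials. Predictions vary less than true wealth, so these trials understate treatment effects.

Earlier remedies need new labels downstream (Angelopoulos et al. 2023) or a retrained model (Ratledge et al. 2022). Pettersson, Jerzak, and Daoud (2025), henceforth PJD, need neither. They model true wealth as the prediction plus an independent Gaussian residual. From Tweedie's formula they derive one corrected map that is unbiased in every trial. They list non-Gaussian residuals as a possible source of remaining bias.

That caveat looks easy to remove. The upstream team sees the residuals and can learn their law, and Tweedie's formula has analogues for many other laws (Torres 2026). Suppose, then, that the law is known. How accurately can a trial with $N$ units and no labels estimate its effect?

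We show that the Gaussian case is exceptional. A polynomial rate requires the residual characteristic function to be entire, and each of its complex zeros must also be a zero of the characteristic function of the predictions (Propositions 2 and 3). Our main result, Proposition 4, gives exact rates on both sides of this condition. Proposition 5 attains them without knowledge of either law.

## Problem Setup & Related Work

PJD assume that treatment affects the prediction only through the true outcome. Rambachan, Singh, and Viviano (2024) develop identification and root-$N$ inference under this condition, with a main result for discrete outcomes and an extension to continuous ones. The condition is also known as label shift. In that setting, Lee, Ma, and Zhao (2023) show that influence functions for a mean are built from solutions of $\mathbb E[g(X)\mid Y]=Y$. Severini and Tripathi (2012) give a similar necessary condition for root-$N$ estimation with instruments.

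These results do not give the rate when no solution exists. Available rates for related inverse problems rest on source or link conditions (Breunig and Johannes 2016; Liu and Guo 2026). Non-Gaussian Tweedie identities (Raphan and Simoncelli 2011; Torres 2026) contain the Fourier multiplier that appears below, but they compute posterior means, whereas a downstream trial needs a conditionally unbiased outcome. The role of real zeros in identification is known (D'Haultfœuille 2011). To our knowledge, the effect of complex zeros on this problem and the resulting rates are new.

Several tools are borrowed. Proposition 1 is an instance of the theory of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019), the last of whom also use complex analysis to evaluate risks. Our telescoping arguments follow Bernstein's classical proof that fast approximation implies analyticity. Moment matching at degree $\log N/\log\log N$ is familiar from Cai and Low (2011).

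**Setup.** Write $X$ for the prediction $\hat Y$ and $Y$ for the true outcome. We keep the Berkson model of PJD and drop normality:

**(A1)** $Y=X+\varepsilon$, where $\varepsilon\perp X$, $\mathbb E\varepsilon=0$, $0<\mathbb E\varepsilon^2<\infty$, and $\mathbb Ee^{u|X|}<\infty$ for all $u>0$.

We assume (A1) throughout. It allows bounded and Gaussian predictions. Let $\varphi$ and $\varphi_X$ be the characteristic functions of $\varepsilon$ and $X$.

A *trial* is a treatment $A\in\{0,1\}$ with $\Pr(A=1)=1/2$ and $A\perp X\mid Y$. It is described by $h(Y)=\mathbb E[2A-1\mid Y]$, which can be any function with $|h|\le1$ and $\mathbb Eh(Y)=0$. Its effect is
$$\tau=\mathbb E[Y\mid A=1]-\mathbb E[Y\mid A=0]=2\,\mathbb E[Yh(Y)].$$
Every such $h$ arises from a randomized experiment whose potential outcomes have laws $(1\pm h)\,dP_Y$.

The downstream team observes $N$ independent copies of $(X,A)$. The minimax risk is
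$$R_N=\inf_{\hat\tau}\sup_h\mathbb E_h|\hat\tau-\tau|.$$
The estimator may depend on the laws of $X$ and $\varepsilon$, so our lower bounds hold with unlimited upstream labels. Constants $c,C>0$ may depend on these laws and on fixed auxiliary parameters, and may change between lines.

## Debiasing Methods

### Existing Corrections (LCC, Tweedie)

A *map* is a function $g$ with $\|g\|=(\mathbb E|g(X)|^2)^{1/2}<\infty$. Put
$$\hat\tau_g=\frac2N\sum_{i=1}^N(2A_i-1)g(X_i),\qquad b(g)=\mathbb E\bigl|\mathbb E[g(X)\mid Y]-Y\bigr|.$$
Bounding bias and standard deviation gives
$$\sup_h\mathbb E_h|\hat\tau_g-\tau|\le2b(g)+2\|g\|/\sqrt N.\tag1$$

PJD give two maps with $b(g)=0$. The Linear Calibration Correction (LCC) is affine and applies when $\mathbb E[X\mid Y]$ is affine. Tweedie's correction is $g=x-\sigma^2p'/p$. It is such a map when $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $X$ has a density $p$ with finite Fisher information. Averaging a suitable map is always optimal up to a constant.

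**Proposition 1 (One map suffices).** *Suppose $\mathbb EX=0$, and let $D_N=\inf_g\{b(g)+\|g\|/\sqrt N\}$. Then $D_N/3\le R_N\le2D_N$.*

*Proof.* The upper bound is (1). Let $Kh(X)=\mathbb E[h(Y)\mid X]$. We have $b(g)=\sup_{|h|\le1}\mathbb E[h(Y)(Y-g(X))]$, and the unit ball of $L^\infty(P_Y)$ is weak-star compact. The minimax theorem therefore gives
$$D_N=\max\{\mathbb E[Yh(Y)]:\ |h|\le1,\ \|Kh\|\le N^{-1/2}\}.$$
Take a maximizer $h_0$ and set $h=(h_0-\mathbb Eh_0(Y))/2$. This is a trial with $\tau=D_N$.

The $\chi^2$ divergence of one observation from the null trial $h=0$ is $\|Kh\|^2\le1/(4N)$. The two samples are thus within total variation distance $\frac12(e^{1/4}-1)^{1/2}<\frac13$. Le Cam's two-point bound gives $R_N\ge D_N/3$. ∎

Translation does not change $R_N$, so we take $\mathbb EX=0$ in all lower bounds. Since $\mathbb E|Y|/\sqrt N\le D_N\le\mathbb E|Y|$, we have $cN^{-1/2}\le R_N\le C$. We may also fix maps $g_N$ with
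$$b(g_N)\le4R_N,\qquad\|g_N\|\le4\sqrt N\,R_N.\tag2$$

### Limits of Any Correction

Define
$$\Phi_g(t)=\mathbb E[g(X)e^{itX}],\qquad\Psi_g(t)=\mathbb E[(g(X)-Y)e^{itY}],$$
$$F(t)=\frac{\mathbb E[Ye^{itY}]}{\varphi(t)}=-i\varphi_X'(t)-i\varphi_X(t)\frac{\varphi'(t)}{\varphi(t)}.$$
For real $t$ with $\varphi(t)\ne0$,
$$\Psi_g=(\Phi_g-F)\varphi,\qquad|\Psi_g|\le b(g).\tag3$$

Debiasing thus means approximating $F$ by $\Phi_g$. By Cauchy–Schwarz, $\Phi_g$ is entire and is bounded by a multiple of $\|g\|$ on each compact set. The target $F$, however, may have singularities. We measure their distance from the real axis by the *debiasing width*
$$\rho=\sup\bigl\{r\ge0:\ \mathbb Ee^{r|\varepsilon|}<\infty,\text{ and every zero of }\varphi\text{ in }|\operatorname{Im}t|<r\text{ is a zero of }\varphi_X\bigr\}.$$
Lemma 1 in Appendix A shows that $F$ extends analytically to $|\operatorname{Im}t|<r$ exactly when $r\le\rho$.

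**Proposition 2 (Finite width rules out polynomial rates).** *If $\rho<\infty$, there is no $\alpha>0$ with $R_N=O(N^{-\alpha})$.*

*Proof.* Suppose there is one. Choose $a>0$ with $|\varphi|\ge1/2$ on $[-a,a]$, and let $d_n=\Phi_{g_{2^{n+1}}}-\Phi_{g_{2^n}}$. Consider
$$u_n(w)=d_n\bigl(a(w+w^{-1})/2\bigr).$$
By (2) and (3), $|u_n|\le C2^{-\alpha n}$ on $|w|=1$, and $|u_n|\le C_L2^{n/2}$ on $|w|=L$. For $1\le|w|\le r<L$, Hadamard's three-circles theorem gives
$$|u_n(w)|\le C_L\,2^{\,n\{\theta/2-\alpha(1-\theta)\}},\qquad\theta=\log r/\log L.$$
For each $r$, the exponent is negative once $L$ is large.

The images of these annuli are filled ellipses that exhaust $\mathbb C$. Hence $\Phi_{g_{2^n}}$ converges locally uniformly to an entire function, which equals $F$ on $[-a,a]$. Lemma 1 gives $\rho=\infty$. ∎

This covers every residual that lacks some exponential moment, whatever the prediction law in (A1). For lighter tails the obstruction comes from zeros, and it yields a bound at every sample size.

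**Proposition 3 (Light tails single out the Gaussian).** *Suppose $\Pr(|Y|>r)\le Ce^{-cr^\beta}$ for some $\beta>1$.*

*(a) If $\rho<\infty$, then $R_N\ge\exp\{-C(\log N)^{1/\beta}\}$ for all $N\ge2$. If in addition $Y$ is bounded, $\tau$ is not identified.*

*(b) If $\varepsilon$ is not Gaussian, the model with residual $\sigma\varepsilon$ has $\rho<\infty$ for all $\sigma$ outside a discrete subset of $(0,\infty)$. That subset is empty if $X$ is Gaussian.*

*Proof.* By independence, $X$ and $\varepsilon$ inherit the tail bound with other constants. Thus $\varphi$ is entire and of finite order.

(a) There is a zero $\zeta$ of $\varphi$, of some multiplicity $j$, with $\varphi_X(\zeta)\ne0$. Let $\psi(y)=y^{j-1}e^{i\zeta y}$. Differentiating $\mathbb E[e^{itY}\mid X]=e^{itX}\varphi(t)$ at $\zeta$ gives
$$\mathbb E[\psi(Y)\mid X]=0,\qquad\kappa:=\mathbb E[Y\psi(Y)]=(-i)^j\varphi_X(\zeta)\varphi^{(j)}(\zeta)\ne0.$$
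So $\mathbb E[(Y-g(X))\psi(Y)]=\kappa$ for every map $g$. Split this expectation at $|Y|=r\ge1$, and apply Hölder's inequality to the tail using $\mathbb E|\psi(Y)|^4<\infty$:
$$|\kappa|\le e^{Cr}b(g)+C(1+\|g\|)e^{-cr^\beta}.$$
Take $g=g_N$ and let $r$ be a large multiple of $(\log N)^{1/\beta}$. The last term is then at most $|\kappa|/2$, and (2) gives the bound.

If $Y$ is bounded, a small multiple of $\operatorname{Re}(\bar\kappa\psi)$ is a trial with $\tau\neq0$ and $Kh=0$. Its data have the same law as those of the null trial.

(b) A zero-free entire function of finite order is the exponential of a polynomial, by Hadamard's factorization. By Marcinkiewicz's theorem (Lukacs 1970, §7.3), a characteristic function of that form has a polynomial of degree at most two. Hence $\varphi$ has a zero $\zeta$. The characteristic function of $\sigma\varepsilon$ vanishes at $\zeta/\sigma$. The zeros of $\sigma\mapsto\varphi_X(\zeta/\sigma)$ are isolated, and there are none for Gaussian $X$. ∎

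**Remark.** Exceptional noise levels do occur. If $X$ and $\varepsilon$ have the same law, then $g(x)=2x$ is unbiased. More generally, Proposition 2 shows that the linearity assumed by LCC forces $\rho=\infty$.

**Remark.** Suppose $\varepsilon$ is independent of the whole image, and $A$ is independent of the image given $Y$. Then $(X,A)$ is sufficient, so the lower bounds also cover retrained models.

### Polynomial Calibration Correction (PCC)

For exact rates we add one assumption.

**(A2)** $X$ is bounded, and its law dominates a positive multiple of Lebesgue measure on some interval. Also $\varepsilon=sZ+U$, where $s>0$, $Z$ is standard normal and independent of $U$, and the characteristic function of $U$ satisfies $|\varphi_U(t)|\ge c(1+|t|)^{-k}$ on $\mathbb R$ for some $k\ge0$.

This includes Gaussian and contaminated Gaussian residuals. It asks for no smoothness of the prediction law. Write $\ell=\ell_N=\log N/\log\log N$.

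**Proposition 4 (Exact minimax rates).** *Assume (A1) and (A2).*

*(a) If $\rho<\infty$, then*
$$\liminf_{N\to\infty}\frac{\log(1/R_N)}{\sqrt{2\ell_N}}=s\rho.$$
*If $\varepsilon$ also has all exponential moments, the limit exists, so that*
$$R_N=\exp\left\{-(s\rho+o(1))\sqrt{\frac{2\log N}{\log\log N}}\right\}.$$

*(b) If $\rho=\infty$, let $\lambda\in[1,\infty]$ be the larger of $1$ and the order of the entire function $F$. Then*
$$\liminf_{N\to\infty}\frac{\log(1/R_N)}{\log N}=\max\left\{\frac1\lambda-\frac12,\ 0\right\}.$$

The proof is in Appendix B. The idea is that a trial of size $N$ can afford the variance needed to prescribe about $\ell$ Taylor coefficients of $\Phi_g$. Debiasing then becomes polynomial approximation of $F$ under a Gaussian weight.

The optimal map can be learned from a held-out upstream sample $(X_j,Y_j)_{j\le n}$, independent of the trial. Let
$$\hat\Psi_g(t)=\frac1n\sum_{j=1}^n(g(X_j)-Y_j)e^{itY_j}.$$
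Write $\|f\|_*=\|f\|_2+\|f'\|_2$, with Lebesgue norms on $\mathbb R$, and $\|f\|_{*,N}$ for the same norm on $[-\log N,\log N]$. Let $|g|_1$ be the sum of the absolute coefficients of a polynomial. The PCC map solves the convex problem
$$\hat g\in\operatorname*{arg\,min}_{\deg g\le2\ell}\ \|\hat\Psi_g\|_{*,N}+\mu|g|_1,\qquad\mu=N^{-1/2+1/\sqrt{\log\log N}}.$$
This is a penalized sieve minimum-distance estimator (Chen and Pouzo 2012) with Fourier instruments (Bierens 1982).

**Proposition 5 (PCC attains the rates).** *Assume (A1), (A2), $\rho>0$, and $n\ge N$. Then Proposition 4 remains true with $R_N$ replaced by $\sup_h\mathbb E_h|\hat\tau_{\hat g}-\tau|$, where the expectation covers both samples.*

The proof is in Appendix C. The procedure uses none of $s$, $\rho$, or $\lambda$.

**Relation to LCC.** LCC is the affine map with $\hat\Psi_g(0)=\hat\Psi_g'(0)=0$. PCC raises the degree slowly and controls the same two functions on a growing interval.

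## Examples with Standard Residual Laws

Table 1 collects consequences for predictions satisfying the first sentence of (A2).

| Residual | Width $\rho$ | Best rate |
|---|---|---|
| Gaussian | $\infty$ | $N^{-1/2+o(1)}$ |
| Gaussian plus compound Poisson, jump density $\propto e^{-\lvert u\rvert^\theta}$, $\theta>2$ | $\infty$ | $N^{-1/2+1/\theta+o(1)}$ † |
| Contaminated Gaussian | see (4) | $e^{-(s\rho+o(1))\sqrt{2\ell}}$ |
| Gaussian plus Laplace of scale $a$ | $1/a$ | $e^{-(s/a+o(1))\sqrt{2\ell}}$ † |
| Laplace, logistic, centered gamma, Student (finite variance) | finite | no polynomial rate |
| Uniform on $[-a,a]$, with $\varphi_X(\pi/a)\ne0$ | $0$ | not identified |

*Table 1: Downstream accuracy without labels. Rates marked † are upper bounds for all large $N$ and are matched along a subsequence.*

The first row covers uniform predictions, for which the interior score is zero and Tweedie's correction changes nothing.

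In the second row, take unit jump intensity and let $\varphi_J$ be the characteristic function of a jump. Then $\varphi_U=e^{\varphi_J-1}$, and $\varphi'/\varphi=\varphi_J'-s^2t$ has order $\theta/(\theta-1)$. Thus every exponent in $(0,1/2)$ occurs.

In the third row, let $\varepsilon\sim(1-w)\mathcal N(0,s^2)+w\mathcal N(0,S^2)$, with $S>s$ and $0<w\le1/2$. Then $\varphi_U(t)=1-w+we^{-(S^2-s^2)t^2/2}$. Put $\Lambda=\log\frac{1-w}{w}$. The zeros solve
$$-(S^2-s^2)t^2/2=\Lambda+(2j+1)\pi i,\qquad j\in\mathbb Z.$$
Their number in $|t|\le r$ grows like $r^2$, while $\varphi_X$ has $O(r)$ zeros there by Jensen's formula. So $\rho<\infty$ for every bounded $X$, however small $w$ is. Unless $\varphi_X$ vanishes at all four zeros nearest the real axis,
$$\rho^2=\frac{\Lambda+\sqrt{\Lambda^2+\pi^2}}{S^2-s^2}.\tag4$$
For $w=0.05$ and $S=3s$, this gives $s\rho\approx0.95$.

## Discussion and Conclusion

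Normality does more in Tweedie's correction than supply a convenient formula. Among light-tailed laws, only the Gaussian has a characteristic function without complex zeros, and a single uncancelled zero rules out every polynomial rate. Knowing the residual law exactly does not help. With finite width, every fixed map is biased in some trial, and the best map depends on the trial size.

Three limits apply. (a) The results are asymptotic and worst-case. Their constants may be small, so they do not contradict the favorable experiments of PJD, and we have not tested PCC on data. (b) Residuals are assumed independent of predictions. (c) The exact rates need (A2). Outside it, we prove only the lower bounds of Propositions 2 and 3.

## A. Analytic Lemmas

**Lemma 1 (Width and analyticity).** *For $r>0$, the function $F$ extends analytically from a real neighborhood of $0$ to $|\operatorname{Im}t|<r$ if and only if $r\le\rho$.*

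*Proof.* If $r\le\rho$, then $\varphi$ is analytic on the strip. The poles of $\varphi'/\varphi$ are simple, and $\varphi_X$ cancels them.

Conversely, suppose $F$ extends, and fix $r'<r$. Since $\varphi_X>0$ on the imaginary axis, $(iF-\varphi_X')/\varphi_X$ is analytic on a thin rectangle around $i[-r',r']$. It equals $\varphi'/\varphi$ for real $t$ near zero. Integrating and exponentiating continues $\varphi$ to that rectangle.

A characteristic function analytic near zero is given by its Fourier integral on a horizontal strip, and the purely imaginary boundary points of the maximal such strip are singularities (Lukacs 1970, Theorem 7.1.1). Hence $\mathbb Ee^{r'|\varepsilon|}<\infty$. The formula for $F$ therefore holds throughout $|\operatorname{Im}t|<r$. At a zero $\zeta$ of multiplicity $j$, its residue is $-ij\varphi_X(\zeta)$, which must vanish. ∎

In the rest of Appendices A and B, assume (A2) and rescale so that $s=1$. This replaces $\rho$ by $s\rho$. Let $|X|\le M$ and $\gamma(t)=e^{-t^2/2}$, and let $T_m$ denote Taylor truncation to degree below $m$.

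Let $Q=\sum_{j<m}Q_jt^j$. Expanding in Legendre polynomials, whose coefficients grow at most geometrically, gives $|Q|_1\le C^m\|Q\|_{L^2(I)}$ for any fixed interval $I$. Applying this on the interval in (A2), and to $Q(\sqrt m\,\cdot)$ on $[-1,1]$, yields
$$|Q|_1\le C^m\|Q\|,\qquad|Q_j|\le C^mm^{-j/2}\max_{[-\sqrt m,\sqrt m]}|Q|.\tag5$$

The function $\Psi_g$ is the Fourier transform of a measure with total variation $b(g)$. Plancherel's theorem and Cauchy–Schwarz give the first inequality below. Boundedness of $\varphi_U$ and $\varphi_U'$ gives the second:
$$b(g)\le C\|\Psi_g\|_*\le C\|(\Phi_g-F)\gamma\|_*.\tag6$$
We may construct complex-valued maps, since taking real parts increases neither $\|g\|$ nor $\|\Psi_g\|_*$.

**Lemma 2 (Moment matching).**

*(a) Every map satisfies $\|(\Phi_g-T_m\Phi_g)\gamma\|_*\le C^mm^{-m/2}\|g\|$.*

*(b) If $\deg Q<m$, some polynomial $g$ of degree below $m$ has $T_m\Phi_g=Q$ and $\|g\|\le C^m\max_jj!|Q_j|$.*

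*Proof.* (a) For real $t$, the remainder is at most $\|g\|M^m|t|^m/m!$, and its derivative is at most $\|g\|M^m|t|^{m-1}/(m-1)!$. Now use $\|t^j\gamma\|_2^2=\Gamma(j+\frac12)$ and Stirling's formula.

(b) Consider polynomials of degree below $m$ as a subspace of $L^2(P_X)$. By (5), the linear functional $x^j\mapsto i^{-j}j!Q_j$ has norm at most $C^m\max_jj!|Q_j|$. Choose $g$ in this subspace so that the functional is $P\mapsto\mathbb E[g(X)P(X)]$. ∎

Let $V_m=\{Q\gamma:\deg Q<m\}$. This is the span of the orthonormal Hermite functions $H_0,\dots,H_{m-1}$.

**Lemma 3 (Growth off the real axis).** *For fixed $L>0$, uniformly over $f\in V_m$ as $m\to\infty$,*
$$\sup_{|\operatorname{Im}t|\le L}|f(t)|\le e^{(L+o(1))\sqrt{2m}}\sup_{\mathbb R}|f\varphi_U|.$$

*Proof.* The functions $tH_j$ and $H_j'$ equal $\sqrt{j/2}\,H_{j-1}\pm\sqrt{(j+1)/2}\,H_{j+1}$. So multiplication by $t$ and differentiation map $V_m$ to $V_{m+1}$ with $L^2$ norm at most $\sqrt{2m}$.

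By Chebyshev's inequality, at least three quarters of $\int|f|^2$ lies in $|t|\le2\sqrt{2m}$. With (A2), this gives $\|f\|_2\le Cm^{k/2+1/4}\sup_{\mathbb R}|f\varphi_U|$.

Next, $\|f^{(j)}\|_\infty^2\le\|f^{(j)}\|_2\|f^{(j+1)}\|_2$. Taylor expansion about $\operatorname{Re}t$ therefore gives
$$|f(t)|\le\|f\|_2\sum_{j\ge0}\frac{L^j(2m+2j)^{(j+1)/2}}{j!}.$$
The terms with $j\le m^{3/4}$ sum to at most $2\sqrt m\exp(L\sqrt{2m+2m^{3/4}})$. The others are bounded by $L^j(2j^{2/3})^{j+1}/j!$, which is summable and does not depend on $m$. ∎

## B. Deriving the Exact Rates

Throughout, if $m\sim a\ell$ with $a>0$, then $m^m=N^{a+o(1)}$ and $C^m=N^{o(1)}$.

### Upper Bound for Finite Width

If $\rho=0$, use $R_N\le C$. Otherwise, we first show that $F$ grows at most polynomially on each narrower strip.

Fix $r<r'<\rho$ and a real $t_0$. On the circle $|t-t_0|=r'$ we have $|\varphi_U|\le C$ and
$$|F\varphi_U|=|(\varphi_X\varphi_U)'-t\varphi_X\varphi_U|\le C(1+|t_0|).$$
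By subharmonicity, the average of $\log|\varphi_U|$ on this circle is at least $\log|\varphi_U(t_0)|\ge-C\log(2+|t_0|)$. Hence the average of $\log^+|F|$ is at most $C\log(2+|t_0|)$. Since $F$ is analytic on the disc, Poisson's inequality bounds $\log^+|F|$ on $|t-t_0|\le r$ by $(r'+r)/(r'-r)$ times that average. This proves the claim.

We use the following consequence of Hille's representation theorem and his formula for the strip of convergence (Hille 1939; 1940, Theorem 1). *Suppose $f$ is analytic on $|\operatorname{Im}t|<\rho$, and $|f(t)|\le C_re^{-r|\operatorname{Re}t|}$ on $|\operatorname{Im}t|\le r$ for each $r<\rho$. Then its Hermite coefficients satisfy $\limsup_j(2j)^{-1/2}\log|c_j|\le-\rho$.*

This applies to $f=F\gamma$. Its projection $Q\gamma$ onto $V_m$ satisfies
$$\|(F-Q)\gamma\|_*\le\sum_{j\ge m}|c_j|(1+\sqrt{2j+2})\le e^{-(\rho-o(1))\sqrt{2m}}.$$
In particular, $Q\gamma$ is bounded uniformly in $m$. By (5), $|Q_j|\le C^mm^{-j/2}$, so $j!|Q_j|\le C^mm^{m/2}$.

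Apply Lemma 2 at order $2m$. It gives a polynomial $g$ with
$$T_{2m}\Phi_g=Q,\qquad\|g\|\le C^mm^{m/2},\qquad\|(\Phi_g-Q)\gamma\|_*\le C^mm^{-m/2}.$$
Fix $\eta\in(0,1)$ and take $m=\lfloor(1-\eta)\ell\rfloor$. Then $\deg g\le2\ell$ and
$$\|\Psi_g\|_*\le e^{-(\rho-o(1))\sqrt{2(1-\eta)\ell}},\qquad\|g\|\le N^{(1-\eta)/2+o(1)}.\tag7$$
Combine (1), (6), and (7), and let $\eta\downarrow0$. This gives $\liminf\log(1/R_N)/\sqrt{2\ell}\ge\rho$.

### Lower Bound for Finite Width

Fix $\eta>0$, and let $m=m_N=\lceil(1+\eta)\ell\rceil$. Put $f=F\gamma$ and $f_N=(T_m\Phi_{g_N})\gamma\in V_m$. By (2), (3), and Lemma 2(a),
$$e_N:=\sup_{\mathbb R}|(f_N-f)\varphi_U|\le4R_N+N^{-\eta/2+o(1)}.\tag8$$

Suppose that $R_N\le e^{-r\sqrt{2\ell}}$ for some $r>0$ and all large $N$. Let $r'=r/\sqrt{1+\eta}$. Every large integer $m$ equals $m_N$ for some $N$. Choose one, and call the corresponding function $f^{[m]}$. By (8) and Lemma 3,
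$$\sup_{|\operatorname{Im}t|\le L}|f^{[m+1]}-f^{[m]}|\le e^{(L-r'+o(1))\sqrt{2m}}.$$
This is summable for $L<r'$. Thus $f$ extends analytically to $|\operatorname{Im}t|<r'$, and Lemma 1 gives $r'\le\rho$. Letting $\eta\downarrow0$ gives $r\le\rho$, which proves the first claim of Proposition 4(a).

Now suppose $\varepsilon$ has all exponential moments. Then
$$\Delta_N=(f_N-f)\varphi_U=f_N\varphi_U-\mathbb E[Ye^{itY}]$$
is entire. By (8), $\sup_{\mathbb R}|f_N\varphi_U|\le C$. Lemma 3 therefore gives $|\Delta_N|\le e^{(L+o(1))\sqrt{2m}}$ on $|\operatorname{Im}t|\le L$.

Fix $\rho<y<L$. The function $f$ has a simple pole $\zeta$ with $0<|\operatorname{Im}\zeta|<y$. Take a small circle around it that lies in $0<|\operatorname{Im}t|<y$ and meets or encloses no other zero of $\varphi_U$. The integral of $\Delta_N/\varphi_U=f_N-f$ around this circle is a nonzero constant. Hence the maximum of $|\Delta_N|$ on the circle is at least $c$.

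Whenever $e_N\le1$, the three-lines theorem now gives
$$c\le e_N^{\,1-y/L}\,e^{(y+o(1))\sqrt{2m}}.$$
The term $N^{-\eta/2+o(1)}$ in (8) is negligible against this lower bound on $e_N$. Therefore
$$\limsup_N\frac{\log(1/R_N)}{\sqrt{2\ell}}\le\frac{y\sqrt{1+\eta}}{1-y/L}.$$
Let $L\to\infty$, $y\downarrow\rho$, and $\eta\downarrow0$. This completes part (a).

### Infinite Width

Write $F=\sum_jF_jt^j$. Its order is $\limsup_j\,j\log j/\log(1/|F_j|)$.

*Upper bound.* If $\lambda\ge2$, use $R_N\le C$. Otherwise fix $\nu\in(\lambda,2)$, so that $|F_j|\le Cj^{-j/\nu}$. Lemma 2(b) gives a polynomial $g$ with $T_m\Phi_g=T_mF$ and $\|g\|\le C^mm^{m(1-1/\nu)}$. By Lemma 2(a),
$$\|(\Phi_g-F)\gamma\|_*\le C^mm^{-m/2}\|g\|+\sum_{j\ge m}C^jj^{j/2}|F_j|\le C^mm^{m(1/2-1/\nu)}.$$
With $m=\lfloor\ell\rfloor$, we obtain
$$\|\Psi_g\|_*+\|g\|/\sqrt N\le N^{1/2-1/\nu+o(1)}.\tag9$$
Apply (1) and (6), and let $\nu\downarrow\lambda$.

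*Lower bound.* Suppose $R_N=O(N^{-\alpha})$ with $\alpha>0$. Necessarily $\alpha\le1/2$. Let $q_n=g_{(n+1)^{n+1}}-g_{n^n}$, and write $\Phi_{q_n}=\sum_jd_{n,j}t^j$. By (2), $\|q_n\|\le C^nn^{n(1/2-\alpha)}$, so
$$|d_{n,j}|\le C^nn^{n(1/2-\alpha)}M^j/j!.\tag{10}$$

On $[-\sqrt n,\sqrt n]$ we have $|\varphi|\ge C^{-n}$, and (3) gives $|\Phi_{q_n}|\le C^nn^{-\alpha n}$. On the same interval,
$$|\Phi_{q_n}-T_n\Phi_{q_n}|\le\|q_n\|(M\sqrt n)^n/n!\le C^nn^{-\alpha n}.$$
Applying (5) to $T_n\Phi_{q_n}$ yields
$$|d_{n,j}|\le C^nn^{-\alpha n-j/2}\qquad(j<n).\tag{11}$$

Use (10) for $n\le j$ and (11) for $n>j$. This gives $\sum_n|d_{n,0}|<\infty$ and, for $j\ge1$,
$$\sum_n|d_{n,j}|\le C^jj^{-j(1/2+\alpha)}.$$
Thus $\Phi_{g_1}+\sum_n\Phi_{q_n}$ is entire of order at most $1/(1/2+\alpha)$. By (3), it equals $F$ on $\mathbb R$. Hence $\alpha\le1/\lambda-1/2$, which completes part (b). ∎

## C. Learning the Map Upstream

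All maps here are polynomials of degree at most $2\ell$, and $N$ is large. Let $\mathbb E_n$ denote the upstream sample mean, and put
$$\xi=\|(\mathbb E_n-\mathbb E)Ye^{itY}\|_{*,N}+\sum_{0\le j\le2\ell}\|(\mathbb E_n-\mathbb E)X^je^{itY}\|_{*,N}.$$
Then $\|\hat\Psi_g-\Psi_g\|_{*,N}\le\xi(1+|g|_1)$ for every $g$. Since $X$ is bounded and $\rho>0$ implies $\mathbb EY^4<\infty$, integrating variances gives
$$(\mathbb E\xi^2)^{1/2}\le C^\ell\sqrt{\log N/n}\le\mu.$$

Next, $\Psi_g=\Phi_g\varphi+i(\varphi_X\varphi)'$, and $\varphi,\varphi',\varphi''$ are bounded by $C(1+t^2)e^{-s^2t^2/2}$. The region $|t|>\log N$ therefore contributes to $\|\Psi_g\|_*$ at most
$$C^\ell e^{-s^2(\log N)^2/4}(1+|g|_1)\le\mu(1+|g|_1).$$

Define
$$J(g)=\|\Psi_g\|_*+\mu(1+|g|_1),\qquad\hat J(g)=\|\hat\Psi_g\|_{*,N}+\mu(1+|g|_1).$$
Each is at most $2+\xi/\mu$ times the other. As $\hat g$ minimizes $\hat J$,
$$\mathbb EJ(\hat g)\le\mathbb E(2+\xi/\mu)^2\,\inf_gJ(g)\le9\inf_gJ(g).$$
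Condition on the upstream sample and use (1), (6), and $\|g\|\le C^\ell|g|_1$. The worst-case risk is then at most $C\inf_gJ(g)$.

By (5), $\mu|g|_1\le N^{-1/2+o(1)}\|g\|$. The maps in (7) and (9) therefore give the claimed upper bounds, and $g=0$ covers $\lambda\ge2$. Their construction did not use $\mathbb EX=0$, and undoing the scaling $s=1$ changes the norms only by constants. The matching lower bounds follow from Proposition 4, because an estimator that knows both laws can simulate the upstream sample. ∎
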